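\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[tiny]{titlesec}

\newtheorem{theorem}{\scshape Theorem}
\newtheorem{proposition}{\scshape Proposition}
\newtheorem{lemma}{\scshape Lemma}
\newtheorem{corollary}{\scshape Corollary}
\newtheorem{definition}{\scshape Definition}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\LB}{\operatorname{LB}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ch}{\operatorname{ch}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}

\title{\large\bf Compact Linear and Semidefinite Formulations of Least Cost Influence Maximization Have Exponential Integrality Gaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The least cost influence maximization problem asks for the cheapest partial incentives that make a linear threshold cascade reach a prescribed share of a social network. Exact methods rely on convex relaxations, which are often weak. We prove that, in the worst case, no compact reformulation removes this weakness. For every penetration rate and every $\varepsilon>0$ we construct $n$-node networks of maximum degree three, with unit influence weights, on which every linear or semidefinite formulation of size at most $2^{n^{\gamma}}$ gives a bound of at most $2^{-n^{\gamma}}$ for some 0-1 cost vector whose optimum is at least $n^{1-\varepsilon}$. Here $\gamma>0$ depends only on $\varepsilon$, and no complexity assumption is used. The main tool is a theorem that turns a semidefinite factorization into a low-degree sum of squares, with exponentially small error and without adding noise. We also show that the exponential behavior is the true one: on networks of bounded degree there are linear formulations of size $n^{O(s)}$ with gap $n^{O(1+n\log n/s^2)}$ for every $s$.
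\end{abstract}

\section{Introduction}
Whether a person adopts a product or an opinion often depends on how many acquaintances have already done so. The threshold model \cite{granovetter,kkt} describes this behavior and underlies several optimization problems on social networks. In target set selection (TSS) \cite{nchen}, a few users are activated directly so that the resulting cascade covers the network. In \emph{least cost influence maximization} (LCIM) \cite{fischetti,gunnec}, each user may receive a partial incentive that supplements the influence of active neighbors.

Exact methods for LCIM are polyhedral. G\"unne\c{c} et al.\ \cite{gunnec} give a compact exact formulation for trees with equal influence and full adoption, and use it for branch-and-cut on general graphs \cite{gunnecbc}. Fischetti et al.\ \cite{fischetti} introduce a formulation with exponentially many propagation constraints, and Ferreira et al.\ \cite{ferreira} propose further formulations and cuts. Chen, Pasiliao and Boginski \cite{cpb}, whose paper is our starting point, report that the relaxation of the arc formulation has value zero on most of their instances. They strengthen it with inequalities derived from single nodes and from cycles. These works raise a common question: is there a formulation of manageable size that gives a useful bound on arbitrary networks?

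Hardness of approximation gives only a partial answer. TSS and LCIM are hard to approximate within $2^{\log^{1-\varepsilon}n}$ \cite{nchen,cordasco,feige}. However, a factor of $n$ is easy to obtain in polynomial time, by spending the same amount on every node and searching for the least amount that suffices. No hardness result can therefore predict a gap larger than $n$.

Unconditional limits on formulations come from factorization ranks \cite{yannakakis,gpt}. Lee, Raghavendra and Steurer \cite{lrs} derive lower bounds for semidefinite programs from sum-of-squares degree bounds, and Kothari, Meka and Raghavendra \cite{kmr} prove weakly exponential bounds for linear programs. Recently, Kothari and Lin \cite{kl} and Pelleriti and Pokutta \cite{pp} obtained essentially optimal size bounds for semidefinite programs at constant approximation factors. The semidefinite bounds in \cite{lrs,pp} need the certified value to be at least inverse polynomial. For example, the bound in \cite[Example 1.2]{pp} for certifying a normalized value $\eta$ has exponent proportional to $d\eta^{3/2}$, where $d$ is at most the instance size. To our knowledge, no exponential gap against general semidefinite formulations was known for LCIM or TSS.

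\subsection{Notation and problem definition}
We write $[k]=\{1,\ldots,k\}$. A network is a graph $G=(V,E)$ with $n$ nodes, neighborhoods $N(i)$ and maximum degree $\Delta$. Node $i$ has a threshold $h_i>0$ and receives influence $d_{ji}>0$ from each active neighbor $j$. For a penetration rate $a\in(0,1]$, let $b=\lceil an\rceil$. An \emph{activation sequence} is a list of at least $b$ distinct nodes. Its incentive vector is
\[
x_i=\max\Big\{0,\;h_i-\sum_{j\in N(i):\ j\text{ listed before }i}d_{ji}\Big\}
\]
for listed nodes, and $x_i=0$ for the others. Let $\cX$ be the set of these vectors. For costs $c\in\mathbb{R}_+^n$, LCIM is the problem
\[
\OPT(c)=\min\{c^\top x: x\in\cX\}.
\]
The model of \cite{cpb} has unit costs. Positive costs can be absorbed into the data by rescaling each node \cite{como}; we return to this in Section~\ref{sec:unit}.

\begin{definition}
A formulation of size $q$ is a set $\cQ\supseteq\cX$ of the form
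\begin{equation}\label{eq:form}
\cQ=\{x\in\mathbb{R}^n:\ \mathcal{A}(x,\xi)\succeq0,\ \mathcal{B}(x,\xi)=0\ \text{ for some real vector }\xi\},
\end{equation}
where $\mathcal{A}$ and $\mathcal{B}$ are affine and the values of $\mathcal{A}$ are symmetric $q\times q$ matrices. Its bound is $\LB(c)=\inf\{c^\top x:x\in\cQ\}$. Its gap is at most $\Gamma$ if $\OPT(c)\le\Gamma\LB(c)$ for all $c\ge0$.
\end{definition}

A linear program with $q$ inequalities is the case of diagonal $\mathcal{A}$. A formulation may use any auxiliary variables, may depend on $G,d,h,b$ in any way, and need not be efficiently constructible. As usual, it may not depend on $c$, since otherwise the single inequality $c^\top x\ge\OPT(c)$ would be exact.

\subsection{Main contributions}
Our main result is that every formulation of moderate size can return a bound exponentially close to zero when the optimum is almost linear in $n$.

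\begin{theorem}\label{thm:main}
Fix $a\in(0,1]$ and $\varepsilon\in(0,1)$, and let $\gamma=\varepsilon/300$. For every sufficiently large $n$ there is a connected network with $n$ nodes, $\Delta=3$, all $d_{ji}=1$ and all $h_i\in\{1,2\}$ that has the following property. For every formulation of size at most $2^{n^\gamma}$ there is a cost vector $c\in\{0,1\}^n$ with
\[
\OPT(c)\ge n^{1-\varepsilon}\qquad\text{and}\qquad \LB(c)\le2^{-n^\gamma}.
\]
This remains true if up to $n^\gamma$ variables in \eqref{eq:form} are required to be binary.
\end{theorem}

The theorem covers the arc formulation together with all cycle elimination constraints and all valid single-node inequalities. It also covers $n^{\gamma/2}$ rounds of the Sherali--Adams or Lasserre hierarchy applied to any polynomial-size formulation. The same proof applies to weighted TSS.

Two upper bounds complete the picture. An exponentially large family of linear inequalities has gap at most $n$, so the obstruction lies in the size of the formulation. We also construct linear formulations that trade size for gap. They show that a polynomial-size formulation can achieve gap $n^{O(n)}$ at bounded degree, and that Theorem~\ref{thm:main} would be false for any $\gamma>1/3$.

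The proof has three parts.
\begin{enumerate}
\item Theorem~\ref{thm:lift} approximates a function by a low-degree sum of squares whenever an associated matrix has small semidefinite rank. The idea that smoothing a matrix factor yields such an approximation with exponentially small error is due to \cite{kl,pp}. They smooth with noise, which would create violated constraints with inverse polynomial probability and destroy our gap. Our contribution is a version without noise, in which we average only over coordinates that the other factor does not read.
\item Proposition~\ref{prop:pseudo} gives a pseudo-expectation under which an unsatisfiable system of propagation constraints is violated only by an exponentially small amount. G\"o\"os et al.\ \cite{tfnp} prove a statement of this type for Sherali--Adams, also by gaining a constant factor in each of many stages. We need positivity on all low-degree squares. For linear programs alone, the main ingredients of an exponential gap are already present in \cite{tfnp,kmr}.
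\item We realize the resulting matrix as a slack matrix of LCIM. This uses the generation circuit of Raz and McKenzie \cite{rm}, the connection between monotone computation and slack matrices \cite{hrubes,gjw}, and a standard one-way gadget for threshold processes \cite{bazgan,feige}.
\end{enumerate}

\subsection{Outline}
Section~\ref{sec:upper} contains the upper bounds. Sections~\ref{sec:lift} and~\ref{sec:pseudo} develop the two tools for the lower bound. Section~\ref{sec:network} constructs the networks and proves Theorem~\ref{thm:main}, and Section~\ref{sec:concl} concludes.

\section{Valid inequalities and formulations based on forts}\label{sec:upper}
For $F\subseteq V$ and $i\in F$, let $p_i(F)=h_i-\sum_{j\in N(i)\setminus F}d_{ji}$. Borrowing a term from zero forcing, we call a nonempty set $F$ a \emph{fort} if $p_i(F)>0$ for all $i\in F$. In any activation sequence that meets a fort $F$, the first listed node $i$ of $F$ has $x_i\ge p_i(F)$. A fort is \emph{blocking} if $|F|>n-b$, so that every activation sequence meets it.

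\subsection{Fort inequalities}
\begin{lemma}\label{lem:round}
Let $x\ge0$ and $\Gamma>0$. If every blocking fort $F$ contains a node $i$ with $\Gamma x_i\ge p_i(F)$, then $\OPT(c)\le\Gamma c^\top x$ for all $c\ge0$.
\end{lemma}
\begin{proof}
Repeatedly list a new node $i$ for which $\Gamma x_i$ plus the influence of the listed neighbors is at least $h_i$. When this stops, the set $F$ of unlisted nodes satisfies $0\le\Gamma x_i<p_i(F)$ for all $i\in F$. By hypothesis $|F|\le n-b$. The list is therefore an activation sequence, and its incentive vector is at most $\Gamma x$.
\end{proof}

The following inequalities express, in the incentive variables alone, the observation behind the propagation constraints of \cite{fischetti} and the cycle inequalities of \cite{cpb}.

\begin{proposition}\label{prop:fort}
The inequalities $x\ge0$ and
\begin{equation}\label{eq:fort}
\sum_{i\in F}\frac{x_i}{p_i(F)}\ge1\qquad\text{for all blocking forts }F
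\end{equation}
define a formulation with gap at most $n$.
\end{proposition}
\begin{proof}
The first listed node of $F$ contributes at least 1, so \eqref{eq:fort} is valid. If $x$ satisfies \eqref{eq:fort}, some term is at least $1/n$, and Lemma~\ref{lem:round} applies with $\Gamma=n$.
\end{proof}

\subsection{Trading size for gap}
The next construction is of Sherali--Adams type. Its analysis adapts the local search method of Aldous \cite{aldous}, which samples several points and descends from the best one.

\begin{proposition}\label{prop:upper}
Let $s\ge1$ be an integer and $W=\max\{1,\lfloor s^2/\ln(2n)\rfloor\}$. Every instance has a linear formulation of size $n^{O(\Delta s)}$ with gap at most $n(4n)^{\lceil n/W\rceil}$.
\end{proposition}
\begin{proof}
Consider $2n$ questions about an activation sequence: the position of each node ($\infty$ if unlisted), and the node at each position (possibly none). Let $k=2(\Delta+2)s$. For every set of at most $k$ questions, introduce a probability distribution on the answer tuples realized by activation sequences, and require these distributions to have consistent marginals. Let $x_i$ be the expected incentive of $i$, which is determined by $\Delta+1$ questions, and require $\sum_i\Pr[i\text{ is listed}]\ge b$. This is a linear formulation of size $n^{O(\Delta s)}$.

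Fix a feasible solution. It gives weights, summing to 1, to the leaves of any decision tree of depth at most $k$. An \emph{event} is a set of leaves of a tree of depth at most $k/2$, and $\Pr$ denotes its weight. If one event implies another for all activation sequences, then its weight is no larger, as is seen by running the two trees in succession. By grouping leaves we obtain the following union bound. If each leaf of an event $\mathcal{E}$ implies a specific one of the events $\mathcal{E}_1,\mathcal{E}_2,\ldots$, then $\Pr[\mathcal{E}]\le\sum_j\Pr[\mathcal{E}_j]$.

Fix a blocking fort $F$, and put
\[
\theta=\max_{i\in F}\frac{x_i}{p_i(F)},\qquad \zeta_\tau=\max_{i\in F}\Pr[i\text{ has position at most }\tau].
\]
Then $\zeta_\tau=0$ for $\tau\le0$, and $\zeta_n\ge1/n$ because $|V\setminus F|\le b-1$. A listed node of $F$ is \emph{stuck} if it has no earlier neighbor in $F$. For each node this event has weight at most $\theta$. The \emph{walk} from a listed node of $F$ repeatedly moves to the earliest neighbor in $F$, until it is stuck.

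Fix $\tau\in[n]$ and a node $v$ attaining $\zeta_\tau$. Let $I=\{\tau-W+1,\ldots,\tau\}\cap[n]$, and let $J$ consist of $s$ independent uniform samples from $I$. Use the following decision tree. Ask for the position of $v$. If it is at most $\tau$, ask for the nodes at the positions in $J$. Let $v'$ be the earliest node of $F$ among these nodes and $v$, and follow the walk from $v'$ for up to $s$ steps. The depth is at most $1+s+\Delta s\le k/2$. Each leaf at which $v$ has position at most $\tau$ identifies one of the following:
\begin{itemize}
\item[(i)] a stuck node of $F$;
\item[(ii)] a node of $F$ with position at most $\tau-W$;
\item[(iii)] a node $v'\in F$ with position in $I$ whose walk visits $s$ further positions, all in $I\setminus J$.
\end{itemize}
In (iii) the walk avoids $J$ by the choice of $v'$. The first two types have total weight at most $n\theta+n\zeta_{\tau-W}$. Type (iii) is impossible if $W=1$. Otherwise, note that the tree that follows the walk from a fixed $v'$ does not depend on $J$, and that $J$ misses $s$ given positions of $I$ with probability at most $e^{-s^2/W}\le1/(2n)$. Summing over $v'$, type (iii) has weight at most $\zeta_\tau/2$ on average over $J$.

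Hence $\zeta_\tau\le2n(\theta+\zeta_{\tau-W})$, and so $1/n\le\zeta_n\le(4n)^{\lceil n/W\rceil}\theta$. Lemma~\ref{lem:round} completes the proof.
\end{proof}

For bounded degree, $s=1$ gives polynomial size and gap $n^{O(n)}$. The choice $s=\lceil n^{1/3}\rceil$ makes both size and gap at most $2^{O(n^{1/3}\log^2n)}$, and $s=\lceil\sqrt{n\ln(2n)}\rceil$ gives gap at most $4n^2$.

\section{Sums of squares from semidefinite factorizations}\label{sec:lift}
The \emph{psd rank} of a nonnegative matrix is the least $r$ for which its entries can be written as $\tr(A_\alpha B_y)$, where $A_\alpha$ and $B_y$ are positive semidefinite $r\times r$ matrices indexed by the rows and columns. We use the standard factorization theorem.

\begin{lemma}[\cite{gpt,bpz}]\label{lem:fact}
Let $\cQ$ be a set of the form \eqref{eq:form} with size $q$. For finitely many points $x^\alpha\in\cQ$ and affine functions $\phi_y$ that are nonnegative on $\cQ$, the matrix $(\phi_y(x^\alpha))$ has psd rank at most $q+1$.
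\end{lemma}

Let $U$ be a finite set. A \emph{labeling} $\alpha\in[K]^U$ and a \emph{table} $y\in\{0,1\}^{U\times[K]}$ determine the vector $y[\alpha]=(y_{u,\alpha_u})_{u\in U}$. A function on $\{0,1\}^U$ is \emph{$t$-sos} if it is a sum of squares of polynomials of degree at most $t$.

\begin{theorem}\label{thm:lift}
Let $t,w,L$ be positive integers, let $K=wL+1$, and let $\psi:\{0,1\}^U\to[0,1]$. If the matrix $(\psi(y[\alpha]))_{\alpha,y}$ has psd rank at most $r$, then there is a $t$-sos function $P$ such that, for uniform $z\in\{0,1\}^U$,
\[
\E_z|\psi(z)-P(z)|\le r\,4^{-L}+3r^2w^{-t/2}.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: normalization} (compare \cite{bdp}). We may assume $\psi\ne0$. Write $\psi(y[\alpha])=\tr(A_\alpha B_y)$ and compress all matrices to the span of the ranges of the $A_\alpha$. The convex hull of the $A_\alpha$ then contains a positive definite matrix. Let $\bar A$ maximize the determinant over this hull, and replace $A_\alpha$ by $\bar A^{-1/2}A_\alpha\bar A^{-1/2}$ and $B_y$ by $\bar A^{1/2}B_y\bar A^{1/2}$. The maximizer is now the identity $I$. Differentiating $\det((1-\eta)I+\eta A_\alpha)$ at $\eta=0$ gives $\tr A_\alpha\le r$. Moreover, $\tr B_y$ is a convex combination of values of $\psi$, so $0\preceq B_y\preceq I$.

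\emph{Step 2: peeling off squares.} Independently for each $u\in U$, split the block $\{u\}\times[K]$ uniformly at random into $L$ ordered parts of size $w$ and one remaining element $(u,\alpha_u)$. Let $T_\ell$ be the union of the $\ell$th parts, and let $T_*=\{(u,\alpha_u):u\in U\}$. For a function of $y$, let $\E_\ell$ denote averaging over the coordinates in $T_\ell$. Let $\E'$ denote averaging over all coordinates outside $T_*$; the result is a function of $z=y[\alpha]$. Define matrix-valued functions of $y$ by
\[
C_0(y)=B_y,\qquad R_\ell=\E_\ell C_{\ell-1},\qquad C_\ell=4(R_\ell-R_\ell^2)\qquad(\ell\in[L]).
\]
The map $\eta\mapsto4\eta(1-\eta)$ preserves $[0,1]$, so all these matrices lie between $0$ and $I$. The function $C_{\ell-1}$ is determined by $T_1,\ldots,T_{\ell-1}$. Iterating the identity $\E'C_{\ell-1}=\E'R_\ell^2+\frac14\E'C_\ell$ gives, for every partition,
\begin{equation}\label{eq:peel}
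\psi(z)=\E'\tr(A_\alpha C_0)=\sum_{\ell=1}^L4^{1-\ell}\,\E'\tr(A_\alpha R_\ell^2)+4^{-L}\,\E'\tr(A_\alpha C_L).
\end{equation}
The last term lies between $0$ and $r4^{-L}$.

\emph{Step 3: truncation.} The Fourier expansion of $R_\ell$ is
\[
R_\ell(y)=\sum_{S:\,S\cap T_\ell=\varnothing}\widehat C_{\ell-1}(S)\,(-1)^{\sum_{e\in S}y_e}.
\]
Let $Q_\ell$ be the sum of the terms with $|S\cap T_*|\le t$, and let $H_\ell=R_\ell-Q_\ell$. We claim that for fixed $S$ and fixed $T_1,\ldots,T_{\ell-1}$,
\begin{equation}\label{eq:tail}
\Pr\big[S\cap T_\ell=\varnothing\ \text{ and }\ |S\cap T_*|>t\big]\le w^{-t}.
\end{equation}
Condition also on the union $T_\ell\cup T_*$. It has $w+1$ elements in each block, and $(u,\alpha_u)$ is uniform among them, independently for different $u$. The event requires $S$ to meet this union in more than $t$ blocks. In each of those blocks the intersection must be exactly $\{(u,\alpha_u)\}$, which has probability at most $1/(w+1)$. This proves \eqref{eq:tail}.

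Let $\|\cdot\|$ be the Frobenius norm, and let $\E$ average over both the partition and $y$. Since $\|C_{\ell-1}\|^2\le r$, Parseval's identity and \eqref{eq:tail} give
\[
\E\|H_\ell\|^2\le rw^{-t},\qquad \E\|Q_\ell\|^2\le\E\|R_\ell\|^2\le r.
\]
We have $R_\ell^2-Q_\ell^2=H_\ell R_\ell+Q_\ell H_\ell$ and $0\preceq A_\alpha\preceq rI$. By Cauchy--Schwarz,
\begin{equation}\label{eq:err}
\E\big|\tr\big(A_\alpha(R_\ell^2-Q_\ell^2)\big)\big|\le r\,\E\big[\|H_\ell\|(\|R_\ell\|+\|Q_\ell\|)\big]\le2r^2w^{-t/2}.
\end{equation}
Now define
\[
P(z)=\sum_{\ell=1}^L4^{1-\ell}\,\E'\tr(A_\alpha Q_\ell^2)=\sum_{\ell=1}^L4^{1-\ell}\,\E'\|A_\alpha^{1/2}Q_\ell\|^2,
\]
where we used that $Q_\ell$ is symmetric. Once the partition and the coordinates outside $T_*$ are fixed, the entries of $Q_\ell$ are polynomials of degree at most $t$ in $z$. Thus $P$ is $t$-sos for every partition. By \eqref{eq:peel}, \eqref{eq:err} and $\sum_\ell4^{1-\ell}\le4/3$, the asserted bound holds on average over the partition, and hence for some partition.
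\end{proof}

\section{Propagation constraints on a layered graph}\label{sec:pseudo}
Fix an integer $t\ge2$ and let $M=16t^2$. We define a directed acyclic graph with node set $U$, in which each node $u$ has a set $\ch(u)$ of at most two children.

A \emph{chain} is a directed path with $M$ nodes. A \emph{layer} consists of $M$ chains, numbered by $[M]$, and a \emph{stage} consists of $2t+1$ consecutive layers. The graph has one root chain, whose first node is the root $o$, followed by $t$ stages. Besides its successor in the chain, the $j$th node of any chain has as a child the first node of chain $j$ in the next layer, if there is a next layer. The number of nodes is $m=M+t(2t+1)M^2=O(t^6)$.

For a \emph{marking} $z\in\{0,1\}^U$, consider the constraints that the root is marked and that every marked node has a marked child. The number of violated constraints is the cubic polynomial
\begin{equation}\label{eq:f}
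f(z)=(1-z_o)+\sum_{u\in U}z_u\prod_{v\in\ch(u)}(1-z_v).
\end{equation}
Since the graph is acyclic, $1\le f\le m+1$. Low-degree squares are nevertheless unable to keep $f$ appreciably away from zero.

\begin{proposition}\label{prop:pseudo}
There is a linear functional $D$ on the real functions on $\{0,1\}^U$ such that $D(1)=1$, $|D(p)|\le2\max|p|$ for all $p$, $D(p)\ge0$ for all $t$-sos $p$, and $D(f)\le M2^{-t}$.
\end{proposition}

In each stage we send $k\ge1$ marked paths through random permutations. A polynomial of low degree cannot follow a path across a whole stage. This allows us to extrapolate to $k=0$, where a path appears to enter the stage and none appears to leave it.

\subsection{Extrapolation within one stage}
The first lemma is the usual argument for the approximate degree of OR \cite{ns}.

\begin{lemma}\label{lem:g}
There are reals $g_1,\ldots,g_M$ with $\sum_k|g_k|\le2$ such that $\sum_kg_kp(k)=p(0)$ for every univariate polynomial $p$ of degree at most $2t$.
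\end{lemma}
\begin{proof}
Let $p^*=\max_{0\le\eta\le M}|p(\eta)|$. Markov's inequality for polynomials gives $|p'|\le2(2t)^2p^*/M=p^*/2$ on this interval. Every point of the interval is within distance 1 of $[M]$, so $|p(0)|\le p^*\le2\max_{k\in[M]}|p(k)|$. The claim follows from the duality of $\ell_\infty$ and $\ell_1$.
\end{proof}

We say that a chain \emph{points to} $j\in[M]$ if exactly its first $j$ nodes are marked. Let $\omega=(S,\pi_1,\ldots,\pi_{2t})$, where $S\subseteq[M]$ and the $\pi_\lambda$ are permutations of $[M]$. Put $S_1=S$ and $S_{\lambda+1}=\pi_\lambda(S_\lambda)$. For $\tau\in[M]$, define a marking $z(\omega,\tau)$ of one stage as follows. In layer $\lambda\le2t$, each chain $i\in S_\lambda$ points to $\pi_\lambda(i)$. In the last layer, each chain in $S_{2t+1}$ points to $\tau$. All other chains are unmarked.

Write $z(\omega)=z(\omega,M)$ and $z_T=\prod_{u\in T}z_u$. Then
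\begin{equation}\label{eq:tau}
z_T(\omega,\tau)=z_T(\omega)\,\mathbf{1}[\tau\ge\tau_T],
\end{equation}
where $\tau_T$ is the largest position within its chain of a last-layer node of $T$, and $\tau_T=1$ if there is no such node.

Let $\mu_k$ denote expectation over $(\sigma,\omega)$, where $S$ is a uniform $k$-subset of $[M]$, $\sigma$ is uniform in $S$, and the permutations are uniform and independent of each other and of $(\sigma,S)$. Set
\[
\G=\sum_kg_k\mu_k,\qquad \beta=\sum_{k:\,g_k<0}|g_k|,\qquad \nu=\frac1\beta\sum_{k:\,g_k<0}|g_k|\,\mu_k.
\]
Since $\sum_kg_k=1$ and $\sum_kg_kk=0$, Lemma~\ref{lem:g} gives $\G[1]=1$ and $0<\beta\le1/2$. The functional $\nu$ is a true expectation.

\begin{lemma}\label{lem:ghost}
Let $T$ be a set of nodes of the stage with $1\le|T|\le2t$. Then
\begin{itemize}
\item[(i)] $\G[z_T(\omega)]=0$;
\item[(ii)] if $T$ meets the last layer, then $\G[\varphi(\sigma)z_T(\omega)]=0$ for every $\varphi:[M]\to\mathbb{R}$.
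\end{itemize}
\end{lemma}
\begin{proof}
For fixed permutations, $z_T(\omega)$ is either zero for all $S$ or equal to $\mathbf{1}[I\subseteq S]$ for a set $I$ with $1\le|I|\le|T|$. Under $\mu_k$,
\[
\Pr[I\subseteq S]=\binom{k}{|I|}\Big/\binom{M}{|I|},\qquad
\Pr[I\subseteq S\mid\sigma]=\binom{k-1}{|I\setminus\{\sigma\}|}\Big/\binom{M-1}{|I\setminus\{\sigma\}|},
\]
and $\sigma$ is uniform on $[M]$. Hence $\mu_k[z_T]$ and $\mu_k[\varphi(\sigma)z_T]$ are polynomials in $k$ of degree at most $|T|$, and the first vanishes at $k=0$. This proves (i).

In case (ii), $T$ has at most $2t-1$ nodes in the first $2t$ layers, so it misses some layer $\lambda\le2t$. Let $T'$ and $T''\ne\varnothing$ be its parts before and after that layer. The function $\varphi(\sigma)z_{T'}$ is determined by $\sigma,S,\pi_1,\ldots,\pi_{\lambda-1}$. Given these, $S_{\lambda+1}$ is a uniform $k$-subset, and $z_{T''}$ is determined by $S_{\lambda+1}$ and the later permutations. Therefore
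\[
\mu_k[\varphi(\sigma)z_T]=\mu_k[\varphi(\sigma)z_{T'}]\cdot\mu_k[z_{T''}].
\]
This polynomial in $k$ has degree at most $2t$ and vanishes at $0$, so Lemma~\ref{lem:g} gives (ii).
\end{proof}

\subsection{Combining the stages}
For $j\in[t+1]$, let $\mathcal{P}_j$ be the space of functions of an index $\sigma\in[M]$ and a marking of stages $j,\ldots,t$. Degrees refer to the marking only, and the dependence on $\sigma$ is arbitrary. For $j\le t$ write such a function as $p(\sigma,z',z'')$, where $z'$ marks stage $j$ and $z''$ marks the later stages. Define $p_{\sigma,\omega}\in\mathcal{P}_{j+1}$ by
\[
p_{\sigma,\omega}(\tau,z'')=p(\sigma,z(\omega,\tau),z'').
\]
Define linear functionals $D_j$ on $\mathcal{P}_j$ by $D_{t+1}(p)=\frac1M\sum_\sigma p(\sigma)$ and
\begin{equation}\label{eq:D}
D_j(p)=\tfrac12\,\G\big[p(\sigma,z(\omega),0)\big]+\tfrac12\,\nu\big[D_{j+1}(p_{\sigma,\omega})\big].
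\end{equation}

\begin{lemma}\label{lem:psd}
Let $q\in\mathcal{P}_j$ have degree at most $t$. Then $D_j(q^2)\ge0$. If $q$ does not depend on $\sigma$, then $D_j(q^2)\ge\frac12q(0)^2$, where $q(0)$ is its value at the zero marking.
\end{lemma}
\begin{proof}
Both claims are clear for $j=t+1$. Assume that they hold for $j+1$. Each $q_{\sigma,\omega}$ has degree at most $t$, so the second term of \eqref{eq:D} is nonnegative for $p=q^2$. If $q$ does not depend on $\sigma$, the first term equals $\frac12q(0)^2$ by Lemma~\ref{lem:ghost}(i). This proves the second claim.

For the first claim, consider the functions $p\in\mathcal{P}_{j+1}$ of degree at most $t$. By induction, $(2D_{j+1}(p^2))^{1/2}$ is a seminorm on this space. It bounds $|p(0)|$ on the subspace of functions that do not depend on the index $\tau$. By the Hahn--Banach theorem there is a linear functional $\Lambda$ on the whole space with
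\begin{equation}\label{eq:HB}
\Lambda(p)^2\le2D_{j+1}(p^2),\qquad\text{and}\qquad\Lambda(p)=p(0)\ \text{ if $p$ does not depend on }\tau.
\end{equation}
Put
\[
\bar q(\sigma,\omega)=q(\sigma,z(\omega),0),\qquad \hat q(\sigma,\omega)=\Lambda(q_{\sigma,\omega}).
\]
Expand $q$ into terms $\varphi(\sigma)z'_Tz''_Y$ with $|T|+|Y|\le t$. Such a term contributes $\varphi(\sigma)z_T(\omega)\mathbf{1}[Y=\varnothing]$ to $\bar q$. By \eqref{eq:tau}, it contributes $\varphi(\sigma)z_T(\omega)\Lambda(\mathbf{1}[\tau\ge\tau_T]z''_Y)$ to $\hat q$. If $T$ misses the last layer, these contributions are equal by \eqref{eq:HB}.

It follows that $(\hat q-\bar q)(\hat q+\bar q)$ is a sum of terms $\varphi(\sigma)z_T(\omega)$ in which $|T|\le2t$ and $T$ meets the last layer. Lemma~\ref{lem:ghost}(ii) gives $\G[\bar q^2]=\G[\hat q^2]$. Dropping the positive $g_k$, and then using \eqref{eq:HB} and $\beta\le1/2$, we obtain
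\[
\G[\bar q^2]=\G[\hat q^2]\ge-\beta\,\nu[\hat q^2]\ge-\nu\big[D_{j+1}(q_{\sigma,\omega}^2)\big].
\]
By \eqref{eq:D}, this is the inequality $D_j(q^2)\ge0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:pseudo}]
Regard a function $p$ on $\{0,1\}^U$ as an element of $\mathcal{P}_1$ by letting the root chain point to $\sigma$, and put $D(p)=D_1(p)$. Induction in \eqref{eq:D} gives $D(1)=1$ and $|D(p)|\le2\max|p|$. Lemma~\ref{lem:psd} gives positivity.

To evaluate $D(f)$, unroll \eqref{eq:D}. For each $j\in[t]$ there is a term of weight $2^{-j}$ that applies $\nu$ to the stages before $j$, applies $\G$ to stage $j$, and leaves the later stages unmarked. One further term, of weight $2^{-t}$, applies $\nu$ to all stages.

In each marking that occurs, the root is marked, and $f$ counts the chains that point to an unmarked or nonexistent chain. The chains immediately preceding a marked stage point to its index $\sigma$, which belongs to its set $S$. Within a stage, chains point to marked chains by construction. So $f$ equals the value $k=|S|$ of the last marked stage. The first $t$ terms therefore vanish, because $\sum_kg_kk=0$, and the last is at most $M2^{-t}$.
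\end{proof}

\section{LCIM on networks of maximum degree three}\label{sec:network}
Fix $a$ and $\varepsilon$, let $n$ be large, and put $t=\lfloor n^{\varepsilon/200}\rfloor$ and $\kappa=\lceil n^{1-\varepsilon/2}\rceil$. Let $U,M,m,f$ be as in Section~\ref{sec:pseudo}, and set
\begin{equation}\label{eq:par}
w=16(m+1)^4,\qquad L=t\lceil\log_2(2m+2)\rceil,\qquad K=wL+1.
\end{equation}

\subsection{Construction of the network}
We first define a monotone circuit. It has an input $\langle u,\lambda\rangle$ for every $u\in U$ and every map $\lambda:\{u\}\cup\ch(u)\to[K]$, and an input $\langle *,i\rangle$ for every $i\in[K]$. For $u\in U$ and $i\in[K]$ it computes
\[
[u,i]=\bigvee_{\lambda:\,\lambda(u)=i}\Big(\langle u,\lambda\rangle\wedge\bigwedge_{v\in\ch(u)}[v,\lambda(v)]\Big),
\]
and its output is $\bigvee_i(\langle *,i\rangle\wedge[o,i])$. Using gates with at most two incoming wires, it has size $O(mK^3)=O(t^{81}\log^3t)=o(n/\kappa)$.

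A labeling $\alpha$ \emph{selects} the input $\langle *,\alpha_o\rangle$ and, for each $u$, the input $\langle u,\lambda\rangle$ in which $\lambda$ is the restriction of $\alpha$. A table $y$ \emph{charges} $\langle *,i\rangle$ if $y_{o,i}=0$. It charges $\langle u,\lambda\rangle$ if $y_{u,\lambda(u)}=1$ and $y_{v,\lambda(v)}=0$ for all $v\in\ch(u)$. Inputs that are not charged are \emph{free}.

\begin{lemma}\label{lem:circuit}
The output is true if the inputs selected by $\alpha$ are true. It is false if only the inputs that are free under $y$ are true. Exactly $f(y[\alpha])$ inputs are both selected by $\alpha$ and charged by $y$.
\end{lemma}
\begin{proof}
In the first case every $[u,\alpha_u]$ is true, by induction from the childless nodes. In the second case the same induction shows that $[u,i]$ can be true only if $y_{u,i}=0$. But $\langle *,i\rangle$ is true only if $y_{o,i}=1$. The last claim is \eqref{eq:f}.
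\end{proof}

We turn the circuit into a network in four steps.
\begin{enumerate}
\item View the wires as arcs, and add an arc from the output gate to every input. Take $\kappa$ copies. For each two consecutive copies, add an OR gate that is fed by their outputs and has no outgoing arc.
\item Route the outgoing arcs of each gate and input through a binary tree of relay nodes. Each gate and input then has at most one outgoing arc, and each relay has one incoming and at most two outgoing arcs. Give threshold 2 to AND gates with two incoming arcs, and threshold 1 to all other nodes.
\item Replace each arc $(i,j)$ by a \emph{gadget}: a new 4-cycle with an entrance node adjacent to $i$ and an opposite exit node adjacent to $j$. The exit has threshold 2 and the other three nodes have threshold 1. An active $i$ activates the whole gadget, whereas an active $j$ alone activates none of it.
\item So far there are $o(n)$ nodes. Add nodes of threshold 1 to reach exactly $n$, sharing them as evenly as possible among the copies. In each copy, use them to subdivide a cycle edge at the entrance of the gadget that leaves the output gate, and count them as part of that gadget.
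\end{enumerate}
All influence weights are 1. The network is connected and has maximum degree three. Let $x^\alpha$ be the indicator vector of the inputs selected by $\alpha$ in all copies. Let $c^y$ be 0 on the inputs that are free under $y$ in all copies, and 1 on every other node.

\begin{proposition}\label{prop:network}
For all $\alpha$ and $y$ we have $x^\alpha\in\cX$, $(c^y)^\top x^\alpha=\kappa f(y[\alpha])$ and $\OPT(c^y)\ge n^{1-\varepsilon}$.
\end{proposition}
\begin{proof}
List the selected inputs first. They are pairwise nonadjacent, so each needs incentive exactly 1. By Lemma~\ref{lem:circuit}, the cascade then reaches every output gate. It continues to all inputs, and from there to all nodes, without further incentives. Hence $x^\alpha\in\cX$. Its cost is given by Lemma~\ref{lem:circuit}.

Now evaluate the circuit with exactly the free inputs true, and give each relay the value of the gate or input that it relays. In one copy, let $F$ consist of the false inputs, gates and relays, together with the gadgets of the arcs leaving them. We check that every $i\in F$ has fewer than $h_i$ neighbors outside $F$.

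A false gate has fewer true predecessors than its threshold, and a false relay has a false predecessor. A false input has a false predecessor because the output is false. In a gadget contained in $F$, only the exit can have a neighbor outside $F$. It has at most one, and its threshold is 2. Thus $F$ is a fort with $p_i(F)\ge1$ and $c^y_i=1$ for all $i\in F$.

The $\kappa$ forts obtained in this way are disjoint, and each has at most $2n/\kappa$ nodes. They contain all nodes added in step 4, so they cover all but $o(n)$ nodes. An activation sequence lists at least $an$ nodes and therefore meets at least $a\kappa/3$ of these forts. It pays at least 1 in each of them, and $a\kappa/3\ge n^{1-\varepsilon}$ for large $n$.
\end{proof}

\subsection{The lower bound}
\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\cQ$ be a formulation of the network above, with size at most $2^{n^\gamma}$ and at most $n^\gamma$ binary variables. Put $\delta=\min_y\LB(c^y)/\kappa$. By Proposition~\ref{prop:network}, it suffices to prove $\kappa\delta\le2^{-n^\gamma}$, and we may assume $\delta>0$.

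The affine functions $\phi_y(x)=((c^y)^\top x/\kappa-\delta)/(m+1)$ are nonnegative on $\cQ$, and
\[
\phi_y(x^\alpha)=\psi(y[\alpha]),\qquad\text{where }\psi=\frac{f-\delta}{m+1}.
\]
Every marking equals $y[\alpha]$ for some $y$ and $\alpha$, so $\psi$ takes values in $[0,1]$.

Fixing the binary variables expresses $\cQ$ as a union of at most $2^{n^\gamma}$ sets of the form \eqref{eq:form}. Assign each $x^\alpha$ to a set that contains it, apply Lemma~\ref{lem:fact} to each set, and combine the factorizations block-diagonally. The matrix $(\psi(y[\alpha]))$ then has psd rank
\[
r\le2^{n^\gamma}(2^{n^\gamma}+1)\le2^{t/2}.
\]
Theorem~\ref{thm:lift}, with the parameters \eqref{eq:par}, gives a $t$-sos function $P$ with
\[
\E_z|\psi-P|\le4r^2\,4^{-t}(m+1)^{-2t}\le4\cdot2^{-t}(m+1)^{-2t}.
\]
The polynomial $\psi-P$ has degree at most $2t$. It has at most $(m+1)^{2t}$ nonzero Fourier coefficients, each of absolute value at most $\E_z|\psi-P|$. Hence $\max|\psi-P|\le4\cdot2^{-t}$. Applying the functional of Proposition~\ref{prop:pseudo}, we obtain
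\[
0\le D(P)\le D(\psi)+8\cdot2^{-t}\le\frac{M2^{-t}-\delta}{m+1}+8\cdot2^{-t}.
\]
Therefore $\kappa\delta\le9\kappa(m+1)2^{-t}$. Since $t=\lfloor n^{\varepsilon/200}\rfloor$ and $\gamma=\varepsilon/300$, this is at most $2^{-n^\gamma}$ for large $n$.
\end{proof}

The vectors $x^\alpha$ are also indicator vectors of target sets, and the bound on $\OPT(c^y)$ only counts forts that must contain a paid node. The proof therefore applies to weighted TSS as well.

\subsection{Consequences for fort inequalities and for unit costs}\label{sec:unit}
Cycle elimination constraints have a compact extended formulation through shortest-path potentials. Fort inequalities do not, even when their right-hand sides are weakened exponentially.

\begin{corollary}
On the networks of Theorem~\ref{thm:main}, suppose that a formulation of size at most $2^{n^\gamma}$ implies $x\ge0$ and all inequalities \eqref{eq:fort} with right-hand side $\theta>0$ in place of 1. Then $\theta\le n^\varepsilon2^{-n^\gamma}$.
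\end{corollary}
\begin{proof}
Lemma~\ref{lem:round} gives $\OPT(c)\le(n/\theta)\LB(c)$. Take $c$ from Theorem~\ref{thm:main}.
\end{proof}

Finally, consider the objective $\sum_ix_i$ of \cite{cpb}. Call a rule that assigns formulations to instances \emph{scale invariant} if multiplying $h_i$ and all incoming weights $d_{ji}$ by a positive number only multiplies the coordinate $x_i$ of the formulation by that number. In other words, the rule does not depend on the unit in which a node's data are measured. The arc formulation with its cycle constraints and single-node convex hulls is an example.

\begin{corollary}
Let $a,\varepsilon,\gamma$ be as in Theorem~\ref{thm:main}, and consider a scale-invariant rule whose formulations have size at most $2^{n^\gamma}-2n$ when $\Delta=3$. For every large $n$ there is an instance with $\Delta=3$, unit costs, equal incoming weights at each node, and positive integer data of $O(n^\gamma)$ bits each, whose optimum is at least $2^{n^\gamma}$ and whose bound is at most $2n+2$.
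\end{corollary}
\begin{proof}
Apply the rule to the network of Theorem~\ref{thm:main}, and add the valid inequalities $0\le x\le h$, which can only raise the bound. Let $c$ be the cost vector that the theorem gives for this formulation. Put $c'_i=\lceil2^{n^\gamma}\rceil$ if $c_i=1$, and $c'_i=1$ otherwise. Then $\OPT(c')\ge2^{n^\gamma}$ and
\[
\LB(c')\le2n+\lceil2^{n^\gamma}\rceil\,2^{-n^\gamma}\le2n+2.
\]
Multiplying the data of each node $i$ by $c'_i$ turns the objective $(c')^\top x$ into $\sum_ix_i$, and by scale invariance the rule's bound is unchanged.
\end{proof}

\section{Conclusion}\label{sec:concl}
On networks of maximum degree three, the best gap that a polynomial-size linear or semidefinite formulation of LCIM can guarantee lies between $2^{n^{\Omega(1)}}$ and $2^{O(n\log n)}$. The fort inequalities guarantee a gap of $n$, so generating propagation constraints for the objective at hand can be exponentially stronger than any compact reformulation. The lower bound concerns the worst case. It does not limit cuts or branching decisions chosen for a specific objective, and it does not predict performance on typical social networks.

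We have not determined the best exponents. Our proof gives $\gamma=\varepsilon/300$, while Proposition~\ref{prop:upper} excludes $\gamma>1/3$. It would be interesting to know whether semidefinite formulations can improve on the trade-off of that proposition, and which classes of networks admit compact formulations with a small gap.

\begin{thebibliography}{99}
\small
\bibitem{granovetter} M. Granovetter. Threshold models of collective behavior. \emph{American Journal of Sociology} 83, 1978.
\bibitem{kkt} D. Kempe, J. Kleinberg, \'E. Tardos. Maximizing the spread of influence through a social network. \emph{KDD}, 2003.
\bibitem{nchen} N. Chen. On the approximability of influence in social networks. \emph{SIAM Journal on Discrete Mathematics} 23, 2009.
\bibitem{fischetti} M. Fischetti, M. Kahr, M. Leitner, M. Monaci, M. Ruthmair. Least cost influence propagation in (social) networks. \emph{Mathematical Programming} 170, 2018.
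\bibitem{gunnec} D. G\"unne\c{c}, S. Raghavan, R. Zhang. Least-cost influence maximization on social networks. \emph{INFORMS Journal on Computing} 32, 2020.
\bibitem{gunnecbc} D. G\"unne\c{c}, S. Raghavan, R. Zhang. A branch-and-cut approach for the least cost influence problem on social networks. \emph{Networks} 76, 2020.
\bibitem{ferreira} V. Ferreira, A. Pessoa, T. Vidal. Influence optimization in networks: new formulations and valid inequalities. arXiv:2209.13065, 2022.
\bibitem{cpb} C.-L. Chen, E. L. Pasiliao, V. Boginski. A polyhedral approach to least cost influence maximization in social networks. arXiv:2205.01274, 2022.
\bibitem{cordasco} G. Cordasco, L. Gargano, A. A. Rescigno, U. Vaccaro. Optimizing spread of influence in weighted social networks via partial incentives. arXiv:1512.06372, 2015.
\bibitem{feige} U. Feige, S. Kogan. Target set selection for conservative populations. arXiv:1909.03422, 2019.
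\bibitem{yannakakis} M. Yannakakis. Expressing combinatorial optimization problems by linear programs. \emph{Journal of Computer and System Sciences} 43, 1991.
\bibitem{gpt} J. Gouveia, P. A. Parrilo, R. R. Thomas. Lifts of convex sets and cone factorizations. \emph{Mathematics of Operations Research} 38, 2013.
\bibitem{lrs} J. R. Lee, P. Raghavendra, D. Steurer. Lower bounds on the size of semidefinite programming relaxations. \emph{STOC}, 2015.
\bibitem{kmr} P. K. Kothari, R. Meka, P. Raghavendra. Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. \emph{STOC}, 2017.
\bibitem{kl} Kothari and Lin. Report on semidefinite formulations of constraint satisfaction problems, 2026. Cited as described in \cite[Section 1.5]{pp}.
\bibitem{pp} N. Pelleriti, S. Pokutta. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578, 2026.
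\bibitem{como} G. Como, S. Durand, F. Fagnani. Intervention problems in the linear threshold model: a general formulation and new results. arXiv:2609.17146, 2026.
\bibitem{tfnp} M. G\"o\"os, A. Hollender, S. Jain, G. Maystre, W. Pires, R. Robere, R. Tao. Separations in proof complexity and TFNP. \emph{FOCS}, 2022.
\bibitem{rm} R. Raz, P. McKenzie. Separation of the monotone NC hierarchy. \emph{Combinatorica} 19, 1999.
\bibitem{hrubes} P. Hrube\v{s}. On $\epsilon$-sensitive monotone computations. \emph{Computational Complexity} 29, 2020.
\bibitem{gjw} M. G\"o\"os, R. Jain, T. Watson. Extension complexity of independent set polytopes. \emph{SIAM Journal on Computing} 47, 2018.
\bibitem{bazgan} C. Bazgan, M. Chopin, A. Nichterlein, F. Sikora. Parameterized inapproximability of target set selection and generalizations. arXiv:1403.3565, 2014.
\bibitem{aldous} D. Aldous. Minimization algorithms and random walk on the $d$-cube. \emph{Annals of Probability} 11, 1983.
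\bibitem{bpz} G. Braun, S. Pokutta, D. Zink. Affine reductions for LPs and SDPs. \emph{Mathematical Programming} 173, 2019.
\bibitem{bdp} J. Bri\"et, D. Dadush, S. Pokutta. On the existence of 0/1 polytopes with high semidefinite extension complexity. \emph{Mathematical Programming} 153, 2015.
\bibitem{ns} N. Nisan, M. Szegedy. On the degree of Boolean functions as real polynomials. \emph{Computational Complexity} 4, 1994.
\end{thebibliography}
\end{document}
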